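# Contextual Bandits with Knapsacks for a Partly Wrong Conversion Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Stoltz (2022) allocate commercial discounts under budget constraints, assuming that a logistic model gives every customer's probability of conversion. We ask what can be secured when the model accounts only for a share $\beta$ of the optimal sales volume. Of the other conversions, we know only that larger discounts do not make them rarer. With $K$ discount levels, the best achievable fraction of $\mathrm{OPT}$ is exactly
$$1-(K-1)\,\beta\,\bigl(1-\beta^{1/(K-1)}\bigr)\qquad\text{for }\beta\ge(1-1/K)^{K-1}.$$
Below this threshold the model has no worst-case value, and the fraction is $1-(1-1/K)^K$. For many levels the curve tends to $1+\beta\ln\beta$, which flattens at $1-1/\mathrm e$ when $\beta=1/\mathrm e$. One policy attains the whole curve up to an additive $\widetilde O(\sqrt T)$, for any number of budgets, without knowing $\beta$, the logistic parameter, or which customers follow the model. Its running time is exponential in the dimension of the model. If sparse noisy parities are hard to learn, the best fraction achievable in polynomial time is exactly $1-(1-1/K)^K$, for every $\beta<1$.

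## 1 Introduction and Literature Review

In contextual bandits with knapsacks [CBwK], a learner observes contexts, picks actions, and accumulates rewards while keeping several total costs below a budget. In the conversion model of Li and Stoltz (2022), an action is an offer. Its reward and costs are known, but they occur only if the customer accepts. The motivating learner is a bank that grants discounts to maximize its volume of loans, and its guarantees rest on a logistic model of acceptance.

Such a model will fail on some customers, and the bank will not know which ones. This application has three features that survive the failure: refused offers are free, the amount lent does not depend on the discount, and larger discounts are accepted more readily. We use them to answer the following question: *how much is a conversion model worth when it is only partly right?*

**Literature review on CBwK.** One line of work competes with the optimal static policy, under a model of rewards and costs (Agrawal and Devanur, 2016; Li and Stoltz, 2022; Han et al., 2023; Slivkins et al., 2023; Chzhen et al., 2023). In contextual bandits, model error is usually charged to the regret as an extra term (e.g., Foster and Rakhlin, 2020). Wang et al. (2026) study corruptions in sparse linear CBwK.

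A second line needs no model but competes only with a given class of policies (Badanidiyuru et al., 2014; Agrawal et al., 2016). It does not say how far that class is from the optimum. We keep the unrestricted benchmark, allow the model to be wrong on any share of the volume, and find the optimal constant.

**Budgeted procurement and unreliable predictions.** The closest result is by Anari et al. (2014). They prove that $1-1/\mathrm e$ is the optimal ratio for truthful procurement in large markets with one budget, when bids are collected offline. Rubinstein and Zhao (2023) refine this result, and a related randomization appears in the minimax-regret pricing of Bergemann and Schlag (2008). The constant $1-1/\mathrm e$ is the counterpart of one corner of our result: one budget, no model, and $K\to\infty$. Our hard instances are discrete relatives of the worst-case markets in these works.

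Online procurement with one budget was studied by Badanidiyuru et al. (2012) and Charalampopoulos et al. (2026), and with predictions by Amanatidis et al. (2025). Lobel et al. (2025), Tang et al. (2026), and Sundar et al. (2026) study selling with signals that may be wrong. To our knowledge, the curve obtained here is new even for one budget and a known logistic parameter.

**Outline and main contributions.** Section 2 defines the share explained by the model and the curve $\Gamma_K$. Section 3 describes our policy, whose main component is a rule for hedging a model's recommendation. Section 4 shows that the policy attains $\Gamma_K$. Section 5 shows that no policy does better, and determines, under a hardness hypothesis, what polynomial-time policies can do. Section 6 gives the corresponding curve for unordered offers. Complete proofs are in the appendices.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $z_+=\max\{z,0\}$. Inequalities between vectors are component-wise, and $\mathbf 1$ is the all-ones vector. The notation $\widetilde O$ hides logarithmic factors.

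## 2 Learning Protocol and Motivation

### 2.1 Protocol and Modeling Assumptions

The actions are $K\ge2$ discount levels and a no-op action $a_{\rm null}$, which yields no conversion, reward, or cost. The context set $\mathcal X$ is any measurable space.

> **Box A: CBwK with ordered discounts**
>
> **Known:** rewards $r:[K]\times\mathcal X\to[0,1]$; costs $\mathbf c:[K]\times\mathcal X\to[0,1]^d$; horizon $T$; budget $B>0$.
>
> **Unknown:** context distribution $\nu$; conversion probabilities $P:[K]\times\mathcal X\to[0,1]$.
>
> **For** $t=1,\dots,T$:
> 1. The learner observes $x_t\sim\nu$, independent of the past, and picks $a_t\in[K]\cup\{a_{\rm null}\}$.
> 2. It observes $y_t\sim\mathrm{Ber}(P(a_t,x_t))$, with $y_t=0$ if $a_t=a_{\rm null}$.
>
> **Goal:** maximize $\mathrm{Rew}=\sum_t r(a_t,x_t)y_t$, subject to $\sum_t\mathbf c(a_t,x_t)y_t\le B\mathbf 1$.

A policy is *feasible* if it meets the budget constraint almost surely, whatever $\nu$ and $P$ are.

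**Assumption 1** (in force until Section 6). For each $x$, both $r(\cdot,x)$ and $P(\cdot,x)$ are non-decreasing on $[K]$.

In the loan application, $r(a,x)$ is the normalized amount requested, so it is constant in $a$. We make no monotonicity assumption on costs.

**Benchmark.** A static policy $\pi$ maps contexts to distributions over actions. For a function $M$ on $[K]\times\mathcal X$, let
$$V(\pi,M)=T\,\mathbb E_{X\sim\nu}\Bigl[\sum_{a\in[K]}r(a,X)M(a,X)\pi_a(X)\Bigr].$$
As in Li and Stoltz (2022),
$$\mathrm{OPT}=\max\Bigl\{V(\pi,P):\ T\,\mathbb E_{X\sim\nu}\Bigl[\sum_{a\in[K]}\mathbf c(a,X)P(a,X)\pi_a(X)\Bigr]\le B\mathbf 1\Bigr\}.$$
The maximum is attained, by weak-$*$ compactness. The benchmark uses the true $P$, including on customers for whom the model fails.

**The working model.** The learner has features $\boldsymbol\varphi(a,x)\in\mathbb R^m$ with $\|\boldsymbol\varphi\|\le1$, and a set $\Theta\subset\mathbb R^m$ of parameters with norms at most $\|\Theta\|$. They define
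$$P_\theta(a,x)=\eta\bigl(\boldsymbol\varphi(a,x)^\top\theta\bigr),\qquad\eta(z)=1/(1+\mathrm e^{-z}).$$

**Definition 1.** The model *explains a share* $\beta\in[0,1]$ if there are $\theta\in\Theta$, a measurable $w:\mathcal X\to[0,\infty)$, and an optimal static policy $\pi^\star$ such that $M(a,x)=w(x)P_\theta(a,x)$ satisfies:

1. both $M$ and $P-M$ are non-negative and non-decreasing in $a$;
2. $V(\pi^\star,M)\ge\beta\,\mathrm{OPT}$.

The learner knows none of $\theta$, $w$, and $\beta$.

**The curve.** For $\tau,\beta\in[0,1]$, define
$$\alpha(\tau)=1-\Bigl(1-\frac{1-\tau}K\Bigr)^K,\qquad\Gamma_K(\beta)=\max_{\tau\in[0,1]}\bigl\{\alpha(\tau)+\tau\beta\bigr\}.\tag{1}$$
The maximized function is concave, with derivative $\beta-(1-(1-\tau)/K)^{K-1}$. With $\beta_K=(1-1/K)^{K-1}$, it follows that
$$\Gamma_K(\beta)=\begin{cases}1-(1-1/K)^K&\text{if }\beta\le\beta_K,\\[2pt]1-(K-1)\beta\bigl(1-\beta^{1/(K-1)}\bigr)&\text{if }\beta\ge\beta_K.\end{cases}\tag{2}$$

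| $\Gamma_K(\beta)$ | $\beta=0$ | $0.5$ | $0.75$ | $0.9$ | $1$ |
|---|---|---|---|---|---|
| $K=2$ | 0.750 | 0.750 | 0.813 | 0.910 | 1 |
| $K=5$ | 0.672 | 0.682 | 0.792 | 0.906 | 1 |
| $K\to\infty$ | 0.632 | 0.653 | 0.784 | 0.905 | 1 |

### 2.2 Discussion and Comparison to Existing Protocols

The main example for Definition 1 is a model that is exact on an unknown subpopulation $\mathcal X_0$. Then $w=\mathbb 1_{\mathcal X_0}$, and $\beta$ is the share of the optimal volume sold to that subpopulation. The definition also covers mixtures of a logistic curve with an arbitrary monotone one, and unmodeled multiplicative propensities to buy. The value $\beta=0$ is always admissible, and a correctly specified model has $\beta=1$.

The question depends on the coupling of rewards and costs. In general CBwK, suppose that an action gives reward $1$ at no cost on $99\%$ of contexts, and reward $0$ at cost $1$ on an indistinguishable $1\%$. Then $\mathrm{OPT}=0.99\,T$, while a learner collects about $99B$ at best. No positive fraction can be guaranteed when $B=o(T)$. In the conversion model, a cost always comes with a known reward, so the learner can decline to make offers whose acceptance would be harmful.

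## 3 Description of the Adaptive Policy

The policy has one parameter $\varepsilon\in(0,1/4]$. Let $\Theta_\varepsilon\subseteq\Theta$ be an $\varepsilon/2$-net of $\Theta$, with at most $(1+4\|\Theta\|/\varepsilon)^m$ points. An *expert* is a pair $(\theta,\tau)$, where $\theta\in\Theta_\varepsilon$ and $\tau\in\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,1)$ measures the trust placed in $\theta$. We add one expert that always proposes the uniform distribution on $[K]$. The number of experts is $N\le(2/\varepsilon)|\Theta_\varepsilon|$.

**Phase 0: Pricing the resources.** The budget is released at rate $B/T$, and each price is inversely proportional to the unspent amount:
$$\mathbf u_t=\frac{tB}T\mathbf 1-\sum_{s<t}\mathbf c(a_s,x_s)y_s,\qquad\lambda_{t,i}=\frac1{\varepsilon\,u_{t,i}}.\tag{3}$$
After observing $x_t$, we compute the priced costs $z_{t,a}=\boldsymbol\lambda_t^\top\mathbf c(a,x_t)$ and the net gains $g_{t,a}=(r(a,x_t)-z_{t,a})_+\in[0,1]$.

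**Phase 1: Hedging each recommendation.** Write $r_a=r(a,x_t)$ and $z_a=z_{t,a}$. Expert $(\theta,\tau)$ sets $\alpha=\alpha(\tau)$ and computes a recommended level
$$j\in\operatorname*{argmax}_{a\in[K]}\ P_\theta(a,x_t)\bigl((\alpha+\tau)r_a-z_a\bigr)_+.\tag{4}$$
It then defines targets and their upper envelope,
$$h_a=\bigl(\alpha+\tau\mathbb 1_{\{a=j\}}\bigr)r_a-z_a,\qquad H_a=\max\{0,h_a,\dots,h_K\},\qquad H_{K+1}=0,$$
and assigns to level $a$ the mass
$$q_a=\frac{H_a-H_{a+1}}{r_a-z_a}\quad\text{if }H_a>H_{a+1},\qquad q_a=0\quad\text{otherwise}.\tag{5}$$
Lemma 1 below shows that these masses sum to at most $1$. Any remaining mass goes to level $1$.

**Phase 2: Sampling.** The experts are aggregated by Exp4 (Auer et al., 2002), run on the net gains.

> **Box B: Hedged discounts**
>
> Start with uniform weights $\omega_{1,\ell}$ on the experts $\ell$. **At each round** $t$:
>
> **Phase 0.** Compute the prices (3), observe $x_t$, and compute the $z_{t,a}$ and $g_{t,a}$.
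>
> **Phase 1.** Compute the distribution $q^\ell_t$ proposed by each expert.
>
> **Phase 2.** Draw $A_t$ according to $p_{t,a}=(1-\varepsilon)\sum_\ell\omega_{t,\ell}\,q^\ell_{t,a}+\varepsilon/K$. Play $a_t=A_t$ if $g_{t,A_t}>0$, and $a_t=a_{\rm null}$ otherwise. Then set
> $$G_t=g_{t,A_t}y_t,\qquad\widehat G_{t,\ell}=\frac{q^\ell_{t,A_t}\,G_t}{p_{t,A_t}},\qquad\omega_{t+1,\ell}\propto\omega_{t,\ell}\exp\bigl(\varepsilon\widehat G_{t,\ell}/K\bigr).$$

**Computational complexity.** A round takes $O(Kd+NKm)$ arithmetic operations. This is polynomial when $m$ is fixed, or when $\Theta$ is a short list of pre-trained parameters. In general it is exponential in $m$; see Section 5.2.

## 4 Analysis of the Policy

**Theorem 1.** *The policy of Box B is feasible. Under Assumption 1, if the model explains a share $\beta$, then*
$$\mathbb E[\mathrm{Rew}]\ \ge\ (1-4\varepsilon)\,\Gamma_K(\beta)\,\mathrm{OPT}-\frac{K\ln N+d\ln(\mathrm eT)}\varepsilon.$$
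*In particular, the choice $\varepsilon=\min\{1/4,\sqrt{(Km+d)/T}\}$ gives, for every $B>0$,*
$$\mathbb E[\mathrm{Rew}]\ \ge\ \Gamma_K(\beta)\,\mathrm{OPT}-\widetilde O\bigl(\sqrt{(Km+d)\,T}\bigr).$$

Since $\Gamma_K(1)=1$, the policy has regret of order $\sqrt T$ when the model is right.

Running the policy with $\Theta=\{\mathbf 0\}$ makes it polynomial-time, and it then uses nothing about a customer beyond $r$ and $\mathbf c$. It still secures the fraction $\Gamma_K(0)=1-(1-1/K)^K$, for any number of budgets. This is $3/4$ when the only choice is whether to grant one given discount.

More is true if level $1$ is free. Let $V_0$ be the expected volume obtained by always offering level $1$. We may choose $\pi^\star$ so that it never plays $a_{\rm null}$, and take $w=2P(1,\cdot)$. This shows that $\theta=\mathbf 0$ explains a share $V_0/\mathrm{OPT}$. Hence, when $V_0\ge\mathrm{OPT}/\mathrm e$, having no model costs at most $V_0\ln(\mathrm{OPT}/V_0)$, plus the additive term.

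### 4.1 Proof Sketch for Theorem 1

The complete proof is in Appendix A. **First,** we analyze the offer made to one customer.

**Lemma 1.** *Let $0\le r_1\le\dots\le r_K$, let $z_1,\dots,z_K\ge0$, let $\tau\in[0,1)$, and let $j\in[K]$ be arbitrary. The masses (5) are well defined and non-negative, and:*

*(i) $\sum_aq_a\le1$;*

*(ii) for every $0\le f_1\le\dots\le f_K$ and every $b\in[K]$,*
$$\sum_aq_a\,(r_a-z_a)_+\,f_a\ \ge\ f_b\,\Bigl(\bigl(\alpha(\tau)+\tau\mathbb 1_{\{b=j\}}\bigr)r_b-z_b\Bigr)_+.$$

**Second,** we apply (ii) separately to $M$ and $P-M$. An expert with nearly the right $\theta$ is credited with a fraction $\alpha+\tau$ of the explained volume and a fraction $\alpha$ of the rest. Its total net gain is therefore at least about $(\alpha+\tau\beta)\mathrm{OPT}-\Lambda$, where $\Lambda$ is the value of the released budget at the prices (3).

**Third,** Exp4 earns almost the net gain of the best expert.

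**Fourth,** the prices (3) enforce feasibility and make the priced spending at least about $\Lambda$. The reward is the net gain plus the priced spending, so $\Lambda$ cancels.

### 4.2 Discussion of the Main Technical Novelty

The main new ingredient is Lemma 1. A natural alternative is to toss a coin between following the model and using a model-free rule. The resulting bound is a convex combination of $\beta$ and $\Gamma_K(0)$, whereas $\Gamma_K(\beta)$ is strictly larger than both for $\beta_K<\beta<1$.

Rule (5) does better because the mass placed on a level also protects against every lower acceptance threshold. The model and the hedge can therefore share it. The delicate point is (i): the extra target $\tau r_j$ must be affordable wherever the model places $j$.

The third and fourth steps adapt known tools. Using Exp4-type algorithms in a Lagrangian game goes back to Immorlica et al. (2019). Rule (3) is dual mirror descent (see Balseiro et al., 2023), here with a logarithmic barrier.

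## 5 Matching Lower Bounds

### 5.1 Arbitrary Policies

**Theorem 2.** *Let $K\ge2$, $\beta\in[0,1)$, $T\ge1$, and $n\ge2T$. There is a problem with $n$ equally likely contexts, $d=1$, $r\equiv1$, and $\Theta=\{\mathbf 0\}$ that has the following property. For every feasible policy, there is a $P$ satisfying Assumption 1 such that the model explains a share $\beta$, $\mathrm{OPT}=T/2$, and*
$$\mathbb E[\mathrm{Rew}]\le\bigl(\Gamma_K(\beta)+5T/n\bigr)\,\mathrm{OPT}.$$

Taking $n=T^2$ shows that the constant in Theorem 1 is optimal for all $K$ and $\beta$. This remains so if the learner is told $\nu$, $\beta$, and $\theta$, and the model is exact on a subpopulation. The proof is in Appendix B.

### 5.2 Polynomial-Time Policies

For $I\subseteq[n]$ and $\xi\in\{\pm1\}^n$, let $\chi_I(\xi)=\prod_{i\in I}\xi_i$. A *planted sample* is a pair $(\xi,\sigma)$, where $\xi$ is uniform and $\sigma$ is $\chi_I(\xi)$, flipped independently with probability $\zeta$. In a *null sample*, $\sigma$ is an independent fair sign.

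**Hypothesis 1.** For all $\zeta\in(0,1/2)$ and $C'>0$, there is $k\ge1$ for which the following holds. No randomized algorithm running in time $O(n^{C'\sqrt k})$ distinguishes i.i.d. planted samples from i.i.d. null samples, with error at most $1/3$, for all large $n$ and all $I$ of size $k$.

This follows from the usual conjecture that learning $k$-sparse noisy parities takes time $n^{\Omega(k)}$ (see Klivans and Kothari, 2014; Valiant, 2015). Indeed, resampling coordinate $i$ turns planted samples into null ones exactly when $i\in I$, so a distinguisher recovers $I$.

**Theorem 3.** *Assume Hypothesis 1, and fix $K\ge2$, $\beta<1$, $\gamma>0$, and $C\ge1$. No feasible policy running in time $C(mT)^C$ guarantees*
$$\mathbb E[\mathrm{Rew}]\ge\bigl(\Gamma_K(0)+\gamma\bigr)\mathrm{OPT}-Cm^CT^{1-1/C}$$
*on all instances satisfying Assumption 1 in which $d=1$, $\Theta$ is the ball of radius $m$, and the model explains a share $\beta$.*

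The fraction $\Gamma_K(0)$ is attainable in polynomial time by Theorem 1, so it is the exact polynomial-time value. A model that explains $99\%$ of the volume secures at least $99\%$ of $\mathrm{OPT}$ efficiently when its parameter is given. When the parameter must be learned in polynomial time, it adds nothing in the worst case. The proof, in Appendix C, borrows from Daniely (2016) the idea of computing a $k$-sparse parity on most inputs by a polynomial of degree about $\sqrt k$.

## 6 Extension to Unordered Offers

Li and Stoltz (2022) allow arbitrary reward functions and do not order the actions. Our question has a simpler answer at that level of generality.

**Theorem 4.** *Drop Assumption 1 and the monotonicity requirements of Definition 1. Use Box B with $\alpha(\tau)=(1-\tau)/K$, and with $q_a=\alpha(\tau)+\tau\mathbb 1_{\{a=j\}}$ in place of (5). Then Theorem 1 holds with $\max\{\beta,1/K\}$ in place of $\Gamma_K(\beta)$, and this constant is optimal.*

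The proof is in Appendix D. The order on discounts is thus what raises the floor from $1/K$ to more than $1-1/\mathrm e$. It is also what makes partial trust better than both full trust and no trust.

## 7 Future Work

*First,* our guarantees hold in expectation, and we do not claim that the additive term is optimal. For $\beta<1$, it could be much smaller than $\sqrt T$.

*Second,* the explained share is an average over customers. A model that explains a fixed share of each customer's conversions may be worth more.

*Third,* when the objective is profit, rewards decrease with the discount. The optimal curve then lies between those of Theorems 4 and 1, and should depend on the range of the margins.

---

# Supplementary Material

## A Detailed Proof of the Guarantee: Proof of Theorem 1

We first check that the policy is well defined and feasible. Let $\mathbf s_t=\mathbf c(a_t,x_t)y_t$ be the spending at round $t$. Suppose that $\mathbf u_t\ge(B/T)\mathbf 1$, which holds for $t=1$. An offer is made only if $\boldsymbol\lambda_t^\top\mathbf c(a_t,x_t)<r(a_t,x_t)\le1$. By (3), this gives
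$$\mathbf s_t\le\varepsilon\,\mathbf u_t.\tag{6}$$
Thus $\mathbf u_{t+1}=\mathbf u_t-\mathbf s_t+(B/T)\mathbf 1\ge(B/T)\mathbf 1$, and (6) holds at every round by induction. The total spending is $B\mathbf 1-(\mathbf u_T-\mathbf s_T)\le B\mathbf 1$.

The prices are bounded, so the following quantities are finite:
$$\Lambda=\frac BT\,\mathbb E\sum_{t=1}^T\boldsymbol\lambda_t^\top\mathbf 1,\qquad W_\ell=\mathbb E\sum_{t=1}^T\sum_{a=1}^Kq^\ell_{t,a}\,g_{t,a}\,P(a,x_t).$$

### A.1 First Step: Proof of Lemma 1

Let
$$L=1-\alpha(\tau)=\Bigl(\frac{K-1+\tau}K\Bigr)^K.$$
Bernoulli's inequality gives $L>\tau$, that is, $\alpha+\tau<1$.

Call $a$ *active* if $H_a>H_{a+1}$. An active level satisfies $0<H_a=h_a\le r_a-z_a$. Hence (5) is well defined and non-negative, and $q_a(r_a-z_a)_+=H_a-H_{a+1}$ for every $a$. Claim (ii) follows:
$$\sum_a(H_a-H_{a+1})f_a\ \ge\ f_b\sum_{a\ge b}(H_a-H_{a+1})=f_bH_b\ \ge\ f_b\,(h_b)_+.$$

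For (i), we may assume that some level is active. Let $a_0$ be the smallest one, so that $H_1=h_{a_0}$ and $r_{a_0}>0$. The masses are unchanged when all $r_a$ and $z_a$ are multiplied by the same positive number. We may therefore assume that $r_{a_0}=1$. Then $r_a\ge1$ for every active $a$.

Set $v_a=H_a+L$, so that $v_1\ge\dots\ge v_{K+1}=L>\tau$. For an active $a\ne j$, we have $r_a-z_a=H_a+Lr_a\ge v_a$. If $j$ is active, then $r_j-z_j=H_j+(L-\tau)r_j\ge v_j-\tau$. Consequently, whether or not the levels are active,
$$q_a\le\tilde q_a:=1-\frac{v_{a+1}}{v_a}\quad(a\ne j),\qquad q_j\le1-\frac{v_{j+1}-\tau}{v_j-\tau}.$$
With $S=\sum_{a\ne j}\tilde q_a$, it suffices to prove that
$$v_{j+1}-\tau\ \ge\ S\,(v_j-\tau).\tag{7}$$

By telescoping,
$$\Pi:=\prod_{a<j}(1-\tilde q_a)=\frac{v_j}{v_1},\qquad\prod_{a>j}(1-\tilde q_a)=\frac L{v_{j+1}}.$$
The $K$ non-negative numbers $(1-\tilde q_a)_{a\ne j}$ and $S+\tau$ sum to $K-1+\tau$. By the arithmetic–geometric mean inequality, their product is at most $L$. This means that
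$$v_{j+1}\ \ge\ \Pi\,(S+\tau).\tag{8}$$

*Case $j=a_0$.* Here $\Pi=1$ and $v_j-\tau=1-z_j\le1$. So (8) gives $v_{j+1}-\tau\ge S\ge S(v_j-\tau)$.

*Case $j\ne a_0$.* Here $v_1=1-z_{a_0}\le1$, so $\Pi\ge v_j$. Also, $1-\Pi\le\sum_{a<j}\tilde q_a\le S$. So (8) gives
$$v_{j+1}-\tau\ \ge\ \Pi S-\tau(1-\Pi)\ \ge\ (\Pi-\tau)S\ \ge\ (v_j-\tau)S.$$

In both cases (7) holds. ∎

### A.2 Second Step: One Expert Has a Large Net Gain

Take $\theta$, $w$, $M$, and $\pi^\star$ as in Definition 1. Pick $\theta'\in\Theta_\varepsilon$ with $\|\theta'-\theta\|\le\varepsilon/2$. Round a maximizer in (1) down to a grid point $\tau$ at distance at most $\varepsilon$. Since $\alpha(\cdot)$ is non-increasing and $\Gamma_K(\beta)\ge\beta$,
$$\alpha(\tau)+\tau\beta\ \ge\ \Gamma_K(\beta)-\varepsilon\beta\ \ge\ (1-\varepsilon)\Gamma_K(\beta).\tag{9}$$

Consider the expert $\ell=(\theta',\tau)$ at round $t$, and omit $t$ and $x_t$ from the notation. The function $\ln\eta$ is $1$-Lipschitz, so $P_{\theta'}/P_\theta\in[\mathrm e^{-\varepsilon/2},\mathrm e^{\varepsilon/2}]$. We use this twice in (4) and multiply by $w(x_t)$. Since $\mathrm e^{-\varepsilon}\ge1-\varepsilon$, we get, for every $b\in[K]$,
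$$M(j)\bigl((\alpha+\tau)r_j-z_j\bigr)_+\ \ge\ (1-\varepsilon)\,M(b)\bigl((\alpha+\tau)r_b-z_b\bigr)_+.$$

Now apply Lemma 1(ii) to $f=M$ at level $j$, and to $f=P-M$ at level $b$. The mass added to level $1$ only increases the left-hand sides. Summing the two inequalities gives
$$\begin{aligned}\sum_aq^\ell_a\,g_a\,P(a)&\ge(1-\varepsilon)\Bigl[M(b)\bigl((\alpha+\tau)r_b-z_b\bigr)_++\bigl(P(b)-M(b)\bigr)(\alpha r_b-z_b)_+\Bigr]\\&\ge(1-\varepsilon)\bigl[\alpha\,r_bP(b)+\tau\,r_bM(b)-z_bP(b)\bigr].\end{aligned}$$
This also holds for $b=a_{\rm null}$, with right-hand side $0$.

We average over $b\sim\pi^\star(x_t)$, and then over $x_t$, which is independent of $\boldsymbol\lambda_t$. The budget constraint on $\pi^\star$ bounds the average of $z_bP(b)$ by $(B/T)\boldsymbol\lambda_t^\top\mathbf 1$. Summing over $t$ and using (9), we obtain
$$\max_\ell W_\ell\ \ge\ (1-\varepsilon)\bigl[(1-\varepsilon)\,\Gamma_K(\beta)\,\mathrm{OPT}-\Lambda\bigr].\tag{10}$$

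### A.3 Third Step: Aggregation

This is the argument of Auer et al. (2002). We repeat it because our gains and experts depend on the past.

We have $0\le\widehat G_{t,\ell}\le1/p_{t,A_t}\le K/\varepsilon$ and $\sum_\ell\omega_{t,\ell}\,q^\ell_{t,a}\le p_{t,a}/(1-\varepsilon)$. Denoting the uniform expert by "unif", we deduce that
$$\sum_\ell\omega_{t,\ell}\widehat G_{t,\ell}\le\frac{G_t}{1-\varepsilon},\qquad\sum_\ell\omega_{t,\ell}\widehat G_{t,\ell}^2\le\frac{G_t}{(1-\varepsilon)p_{t,A_t}}=\frac{K\,\widehat G_{t,\rm unif}}{1-\varepsilon}.$$
Since $\mathrm e^z\le1+z+z^2$ on $[0,1]$, every expert $\ell$ satisfies
$$\frac\varepsilon K\sum_t\widehat G_{t,\ell}-\ln N\ \le\ \sum_t\ln\sum_{\ell'}\omega_{t,\ell'}\,\mathrm e^{\varepsilon\widehat G_{t,\ell'}/K}\ \le\ \frac{\varepsilon}{K(1-\varepsilon)}\sum_t\bigl(G_t+\varepsilon\,\widehat G_{t,\rm unif}\bigr).$$
Conditioning on the past and on $x_t$ shows that $\mathbb E\sum_t\widehat G_{t,\ell}=W_\ell$. We take expectations, maximize over $\ell$, and use $W_{\rm unif}\le\max_\ell W_\ell$:
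$$\mathbb E\sum_tG_t\ \ge\ (1-2\varepsilon)\max_\ell W_\ell-\frac{K\ln N}\varepsilon.\tag{11}$$

### A.4 Fourth Step: Priced Spending and Conclusion

Fix a resource and omit its index. We use $z\le-\ln(1-z)\le z/(1-z)$ on $[0,1)$, together with (6). For $t<T$,
$$\frac{B/T}{u_{t+1}}\ \le\ \ln\frac{u_{t+1}}{u_t-s_t}=\ln\frac{u_{t+1}}{u_t}-\ln\Bigl(1-\frac{s_t}{u_t}\Bigr)\ \le\ \ln\frac{u_{t+1}}{u_t}+\frac1{1-\varepsilon}\,\frac{s_t}{u_t}.$$
Since $u_1=B/T$ and $u_T\le B$, summing gives
$$\sum_{t=1}^T\frac{B/T}{u_t}\ \le\ \ln(\mathrm eT)+\frac1{1-\varepsilon}\sum_{t=1}^T\frac{s_t}{u_t}.$$
We multiply by $(1-\varepsilon)/\varepsilon$, sum over the resources, and take expectations:
$$\mathbb E\sum_t\boldsymbol\lambda_t^\top\mathbf s_t\ \ge\ (1-\varepsilon)\Lambda-\frac{d\ln(\mathrm eT)}\varepsilon.\tag{12}$$

At every round, $r(a_t,x_t)y_t=G_t+\boldsymbol\lambda_t^\top\mathbf s_t$. Adding (11) and (12) and substituting (10) yields
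$$\mathbb E[\mathrm{Rew}]\ \ge\ (1-2\varepsilon)(1-\varepsilon)^2\,\Gamma_K(\beta)\,\mathrm{OPT}+2\varepsilon(1-\varepsilon)\Lambda-\frac{K\ln N+d\ln(\mathrm eT)}\varepsilon.$$
The first bound of the theorem follows, because $\Lambda\ge0$ and $(1-2\varepsilon)(1-\varepsilon)^2\ge1-4\varepsilon$.

The second bound follows from $\mathrm{OPT}\le T$ and $\ln N\le\ln(2/\varepsilon)+m\ln(1+4\|\Theta\|/\varepsilon)$. It is trivial when $Km+d>T/16$. ∎

## B Optimality of the Curve: Proof of Theorem 2

**Costs and budget.** Let $\bar\beta=\max\{\beta,\beta_K\}$ and $\rho=\bar\beta^{1/(K-1)}<1$. Define
$$c(a)=1-\rho^{a-1},\qquad F_a=\rho^{K-a},\qquad\text{so that}\quad(1-c(a))\,F_a=\bar\beta\ \text{ for all }a\in[K].\tag{13}$$
View $F$ as a distribution function on $[K]$. We have $c(1)=0$, and $F_a-F_{a-1}=(1-\rho)F_a$ for $a\ge2$. By (2), the mean cost under $F$ is therefore
$$\bar c=\sum_{a=2}^K(F_a-F_{a-1})\,c(a)=1-\bar\beta-(K-1)(1-\rho)\bar\beta=\Gamma_K(\beta)-\bar\beta.\tag{14}$$
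We take $r\equiv1$, the cost $c(a)$ in every context, and $B=T\bar c/2>0$.

**Conversions.** Let $\mathcal X=[n]$. Draw a map $a^\circ:[n]\to[K]$ uniformly among those with $|\{x:a^\circ(x)\le a\}|=\lceil nF_a\rceil$ for all $a$. Set
$$P(a,x)=\tfrac12\,\mathbb 1_{\{a\ge a^\circ(x)\}}.$$
The static policy $x\mapsto a^\circ(x)$ earns $T/2$, the largest possible value. It respects the budget, because $c$ is increasing and $a^\circ(X)$ is stochastically smaller than $F$. So $\mathrm{OPT}=T/2$.

On the set $\{a^\circ=1\}$, we have $P\equiv1/2=P_{\mathbf 0}$. This set carries a share at least $F_1=\bar\beta\ge\beta$ of the optimal volume.

**Bound on any feasible policy.** Feasibility gives
$$\mathrm{Rew}\ \le\ B+\sum_t\bigl(1-c(a_t)\bigr)y_t.\tag{15}$$
The context $x_t$ has appeared before with probability at most $T/n$. In that case, the conditional mean of the $t$-th term in (15) is at most $1/2$.

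Otherwise, condition on the history, on $x_t$ and $a_t$, and on the values of $a^\circ$ at the earlier contexts. The remaining values of $a^\circ$ are exchangeable, and there are at least $n-T$ of them. So $a^\circ(x_t)\le a$ has conditional probability at most $(nF_a+1)/(n-T)$.

By (13) and $n\ge2T$,
$$\mathbb E\bigl[(1-c(a_t))y_t\bigr]\ \le\ \frac12\Bigl(\frac{n\bar\beta+1}{n-T}+\frac Tn\Bigr)\ \le\ \frac12\Bigl(\bar\beta+\frac{5T}n\Bigr).$$
With (14) and (15), this gives $\mathbb E[\mathrm{Rew}]\le(\Gamma_K(\beta)+5T/n)\,T/2$ on average over $a^\circ$. The same bound then holds for some fixed $a^\circ$. ∎

## C The Polynomial-Time Value: Proof of Theorem 3

Suppose that such a policy exists. We may assume that $\Gamma_K(0)+\gamma\le1$. Fix an integer $J$ such that $\delta=2^{-J}\le\min\{\gamma,1-\beta\}/8$, and set $\zeta=\delta/J$. For an arbitrary $k\ge1$, we build a distinguisher for noise rate $\zeta$. Let
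$$R=\bigl\lceil\sqrt{2k\ln(2J/\delta)}\,\bigr\rceil.$$

### C.1 First Step: Simulating Customers

Take $c$, $F$, and $\bar c$ as in (13)–(14), with $\bar\beta=\beta_K$, so that $\bar c+\beta_K=\Gamma_K(0)$. These numbers are rational, since $\rho=1-1/K$. Let $r\equiv1$ and $B=T\bar c/2$.

Fix a map $a^\circ:\{\pm1\}^J\to[K]$ with $|\{a^\circ\le a\}|=\lceil2^JF_a\rceil$ for all $a$. Define
$$\mu_a(\boldsymbol\sigma)=1/2\ \text{ if }a\ge a^\circ(\boldsymbol\sigma),\qquad\mu_a(\boldsymbol\sigma)=\delta/2\ \text{ otherwise}.$$
A customer is made of $J$ fresh samples $(\xi^1,\sigma^1),\dots,(\xi^J,\sigma^J)$. The context is $x=(\xi^1,\dots,\xi^J)$, and the labels $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^J)$ are hidden from the policy. Level $a$ is accepted with probability $\mu_a(\boldsymbol\sigma)$. This simulates Box A with $P(a,x)=\mathbb E[\mu_a(\boldsymbol\sigma)\mid x]$, which satisfies Assumption 1.

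Let $\boldsymbol\psi(x)\in\{\pm1\}^D$ list all multilinear monomials of degree at most $JR$ in the $Jn$ coordinates of $x$. With $\mathbf e_a$ the $a$-th basis vector of $\mathbb R^K$, set
$$\boldsymbol\varphi(a,x)=\frac{\mathbf e_a\otimes\boldsymbol\psi(x)}{\lceil\sqrt D\,\rceil},\qquad m=KD\le K(Jn+1)^{JR},\qquad T=\bigl\lceil(2Cm^C/\delta)^C\bigr\rceil.$$
Then $\|\boldsymbol\varphi\|\le1$ and $Cm^CT^{1-1/C}\le\delta T/2$.

### C.2 Second Step: Null Samples

Here $\boldsymbol\sigma$ is uniform and independent of $x$. Hence $P(a,x)\le(F_a+2\delta)/2$. By (13) and (15),
$$\frac2T\,\mathbb E[\mathrm{Rew}]\ \le\ \bar c+\beta_K+2\delta=\Gamma_K(0)+2\delta.\tag{16}$$

### C.3 Third Step: Planted Samples

Write $\boldsymbol\chi(x)=(\chi_I(\xi^1),\dots,\chi_I(\xi^J))$, which is uniform on $\{\pm1\}^J$. Let $\mathcal X_0$ be the set of contexts with $|\sum_{i\in I}\xi^l_i|\le R$ for all $l\le J$. Hoeffding's inequality gives $\nu(\mathcal X_0)\ge1-\delta$. Moreover, $\boldsymbol\sigma=\boldsymbol\chi(x)$ with probability $(1-\zeta)^J\ge1-\delta$, independently of $x$.

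**A logistic parameter.** The parity $\chi_I(\xi)$ is a function of $\sum_{i\in I}\xi_i$, which takes at most $R+1$ values in $[-R,R]$. On that range, the parity therefore agrees with a polynomial of degree at most $R$ in this sum. Also, $\eta^{-1}(\mu_a(\cdot))$ is a multilinear polynomial of degree at most $J$, like any function on $\{\pm1\}^J$.

By composition, $\eta^{-1}(\mu_a(\boldsymbol\chi(x)))$ agrees on $\mathcal X_0$ with a multilinear polynomial of degree at most $JR$ in $Jk$ of the coordinates. Its coefficients do not depend on $n$ or $I$. There is thus a parameter $\theta$ of norm $O(\sqrt D)$ such that
$$P_\theta(a,x)=\mu_a(\boldsymbol\chi(x))\qquad\text{for all }a\in[K],\ x\in\mathcal X_0.$$
For large $n$ we have $\|\theta\|\le m$, so $\theta\in\Theta$.

**The explained share.** Let $w=(1-\zeta)^J\,\mathbb 1_{\mathcal X_0}$, and let $\mathcal E$ be the event $\{x\in\mathcal X_0,\ \boldsymbol\sigma=\boldsymbol\chi(x)\}$. Then
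$$M(a,x)=\mathbb E[\mu_a(\boldsymbol\sigma)\mathbb 1_{\mathcal E}\mid x],\qquad(P-M)(a,x)=\mathbb E[\mu_a(\boldsymbol\sigma)\mathbb 1_{\mathcal E^c}\mid x].$$
Both functions are non-negative and non-decreasing in $a$. Since $\mathbb P(\mathcal E^c)\le2\delta$ and $\mu_a\le1/2$, every static policy $\pi$ has $V(\pi,P-M)\le\delta T$.

The static policy $x\mapsto a^\circ(\boldsymbol\chi(x))$ costs at most $T\bar c/2=B$ in expectation and earns at least $(1-\delta)T/2$. Hence $\mathrm{OPT}\ge(1-\delta)T/2$, and the model explains a share $1-2\delta/(1-\delta)\ge\beta$. The assumed guarantee now gives
$$\frac2T\,\mathbb E[\mathrm{Rew}]\ \ge\ (\Gamma_K(0)+\gamma)(1-\delta)-\delta\ \ge\ \Gamma_K(0)+\gamma-2\delta.\tag{17}$$

### C.4 Fourth Step: Conclusion

The bounds (16) and (17) differ by at least $\gamma/2$, and $\mathrm{Rew}/T$ lies in $[0,1]$. Averaging $O(\gamma^{-2})$ independent simulations therefore distinguishes the two cases with error at most $1/3$.

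Since $m\ge n$, the running time is polynomial in $m$, with an exponent that does not depend on $k$. Since $m=O(n^{JR})$, it is $O(n^{C'\sqrt k})$, where neither $C'$ nor $\zeta$ depends on $k$. As $k$ was arbitrary, this contradicts Hypothesis 1. ∎

## D Unordered Offers: Proof of Theorem 4

**Guarantee.** The masses $q_a=(1-\tau)/K+\tau\mathbb 1_{\{a=j\}}$ sum to $1$. Since $q_b\le1$ and $z_b\ge0$, every non-negative $f$ satisfies
$$\sum_aq_a(r_a-z_a)_+f_a\ \ge\ f_b\,q_b(r_b-z_b)_+\ \ge\ f_b\,(q_br_b-z_b)_+.$$
This is Lemma 1(ii) for the new function $\alpha$, without any monotonicity requirement.

Sections A.2–A.4 use only this inequality and the fact that $\alpha$ is non-increasing with $\alpha(1)=0$. They therefore give the constant $\max_\tau\{(1-\tau)/K+\tau\beta\}=\max\{\beta,1/K\}$.

**Optimality.** Let $\bar\beta=\max\{\beta,1/K\}$, $\delta\in(0,1/2)$, $r\equiv1$, and $\mathbf c\equiv\mathbf 0$. Partition $n\ge2T$ equally likely contexts at random into $K$ types. Type $1$ has $\lceil n\bar\beta\rceil$ contexts, and the other types share the rest as evenly as possible. Each type then has at most $n\bar\beta+1$ contexts.

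A customer of type $b$ accepts offer $b$ with probability $1/2$, and any other offer with probability $\delta$. Thus $\mathrm{OPT}=T/2$. Type $1$ follows the logistic model with $\varphi(a,x)=\mathbb 1_{\{a\ne1\}}$ and $\theta=\eta^{-1}(\delta)$, which therefore explains a share $\bar\beta$.

By the exchangeability argument of Appendix B, an offer made to a new context is accepted with conditional probability at most $\delta+\frac12(n\bar\beta+1)/(n-T)$. Repeated contexts are handled as in that appendix. For some partition, it follows that
$$\mathbb E[\mathrm{Rew}]\le(\bar\beta+2\delta+5T/n)\,\mathrm{OPT}.$$
Since $\delta$ and $T/n$ can be made arbitrarily small, the constant $\bar\beta$ is optimal. ∎
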